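# A Short Convergence Proof for Hybrid Voltage Control in Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive power limits turn the partial primal-dual (PPD) voltage controller of Liu, Shi, and Zhu into a saturated linear system. Their main theorem guarantees convergence to the optimal setting under a static linearized network model, with synchronous updates and positive step-sizes below explicit bounds. This paper proves the theorem by adding two inequalities, one for the primal update and one for the dual update. The proof adapts a classical Arrow–Hurwicz energy and needs no subgradients, tuning parameters, or limits of optimality residuals. Under the same model, it also yields a slightly larger step-size region and a linear rate.

## I. Introduction

Inverters in a distribution network can regulate its voltage by adjusting their *reactive power* (VAR) outputs. Local rules for doing so need no communication but can be sub-optimal when VAR resources are limited [2]. The hybrid voltage control (HVC) design of Liu, Shi, and Zhu [1] therefore combines local feedback with multipliers exchanged between neighboring buses. Its analytical basis is [1, Theorem 1], which gives step-sizes under which the underlying PPD iteration converges.

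The obstacle identified in [1] is the projection onto the VAR limits. The proof there rewrites this projection as a subgradient step and invokes an interpolation inequality for smooth strongly convex functions. It then introduces two auxiliary parameters and optimizes one of them, in order to show that successive differences of the iterates are square-summable. A last step passes from these differences to optimality residuals, and from the residuals to the iterates.

The PPD iteration belongs to the family of Arrow–Hurwicz–Uzawa methods [3], for which several related analyses are available. Convergence with exact proximal steps and one strongly convex term is established in [6]. A short proof of linear convergence is given in [7], and a small-gain proof in [8], both for iterations without a projection. The main contraction results of [9] concern iterations with an extrapolation step, which PPD lacks. PPD can also be read as a proximal alternating minimization method [10], whose theory has a dual step-size bound of the same type as ours. The natural proximal matrix, $\alpha^{-1}I-\gamma X$ in the notation below, is in general positive semidefinite on only part of the step-size region of [1].

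The present paper starts from an older and more elementary source. A textbook exercise treats the Arrow–Hurwicz method for quadratic programs with only equality constraints [4, Sec. 9.4], [5]. Its energy weights the squared primal error by the contraction factor of the gradient step. Our Lyapunov function is borrowed from that argument, and our expansion of the dual error is the usual one for Uzawa's method [4]. What we add is that this argument accommodates both the projection and the exact voltage minimization of PPD, with constants that cover the entire region of [1].

The resulting simplification is three-fold. First, the VAR limits cost one line, because a projected step satisfies as an inequality the only relation that the linear argument needs. Second, one Cauchy–Schwarz inequality produces the dual step-size bound, leaving nothing to optimize. Third, the summable quantity is the squared error itself, so convergence follows at once. No lemma of [1] and no convergence theorem from the works above is used.

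Section II states the model and the control problem. Section III recalls the PPD updates, proves the theorem, and extends the proof to the non-quadratic objectives also treated in [1]. Section IV examines the dual step-size bound on a two-bus feeder, and Section V concludes.

## II. System Modeling and Problem Statement

Consider a network with a reference bus and $N$ other buses. Let $v\in\mathbb R^N$ collect the voltage magnitudes and $q\in\mathbb R^N$ the controllable VAR injections. The linearized power flow model of [1] is
$$Bv=q+w,$$
where the constant vector $w$ describes the operating conditions. The reduced graph Laplacian $B$ is symmetric positive definite. Write $X:=B^{-1}$, and let $\tilde\eta$ and $\tilde L$ be the smallest and largest eigenvalues of $B$, which are also its extreme singular values.

The VAR limits form a nonempty box $\mathcal Q$, although any nonempty closed convex set would do. We use $\|\cdot\|$ for the Euclidean and spectral norms, and set $\|z\|_B^2:=z^\top Bz$. Given a desired voltage profile $\mu$ and a weight $\gamma>0$, the HVC problem is
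$$\min_{v,\;q\in\mathcal Q}\ \tfrac12\|v-\mu\|^2+\tfrac\gamma2\|X(q+w)-\mu\|_B^2\quad\text{subject to}\quad Bv=q+w.\tag{1}$$
Eliminating $v$ leaves a strongly convex quadratic in $q$. Hence (1) has a unique solution $(v^\star,q^\star)$.

## III. Hybrid Voltage Control

Let $\mathcal P$ denote the Euclidean projection onto $\mathcal Q$. With step-sizes $\alpha$ and $\beta$, the PPD algorithm of [1] repeats three updates:

**(S1)** $\quad v^{k+1}=\mu-B\lambda^k$,

**(S2)** $\quad q^{k+1}=\mathcal P\{q^k-\alpha[\gamma(X(q^k+w)-\mu)-\lambda^k]\}$,

**(S3)** $\quad \lambda^{k+1}=\lambda^k+\beta(Bv^{k+1}-q^{k+1}-w)$.

As in the analysis of [1], all buses update at every iteration, and the voltage measured in (S2) is the model value $X(q^k+w)$. Both step-sizes are positive. The word "non-negative" in [1, Theorem 1] must be read this way, since a zero step-size freezes the corresponding variable.

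### A. Convergence Analysis

The projection is characterized by $\langle a-\mathcal Pa,\,z-\mathcal Pa\rangle\le0$ for all $z\in\mathcal Q$. Adding this inequality for $(a,z)=(a,\mathcal Pb)$ and for $(b,\mathcal Pa)$ gives the standard estimate
$$\|\mathcal Pa-\mathcal Pb\|^2\le\langle\mathcal Pa-\mathcal Pb,\;a-b\rangle.\tag{2}$$

Define $\lambda^\star:=X(\mu-v^\star)$. Then $(v^\star,q^\star,\lambda^\star)$ is a fixed point of (S1)–(S3). For (S1) this is the definition of $\lambda^\star$, and for (S3) it is feasibility. For (S2), the objective of (1), with $v$ eliminated, has gradient $\gamma(v^\star-\mu)-\lambda^\star$ at its minimizer $q^\star$. A projected gradient step leaves a minimizer over $\mathcal Q$ unchanged.

**Theorem 1.** *Suppose that*
$$0<\alpha\le\frac{2}{\gamma(\tilde L^{-1}+\tilde\eta^{-1})},\qquad 0<\beta<\frac{2}{\tilde L^2+\gamma^{-1}\tilde L}.\tag{3}$$
*Then, from any $(q^0,\lambda^0)$, the iterates of (S1)–(S3) converge to $(v^\star,q^\star,\lambda^\star)$.*

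The hypotheses of [1, Theorem 1] are the strict form of the first bound and $\beta<2/[\tilde L^2+\gamma^{-1}(\tilde L+\tilde\eta)]$. They imply (3), so Theorem 1 contains that result.

*Proof.* We bound the change in each error and add the two bounds. Put
$$x^k:=q^k-q^\star,\quad y^k:=\lambda^k-\lambda^\star,\quad \eta:=\gamma/\tilde L,\quad\rho:=1-\alpha\eta,\quad K:=\tilde L^2+\eta^{-1}.$$
The eigenvalues of $I-\alpha\gamma X$ lie in $[1-\alpha\gamma/\tilde\eta,\ \rho]$, and the bound on $\alpha$ says that the left endpoint is at least $-\rho$. Thus $0\le\|I-\alpha\gamma X\|\le\rho$. The bound on $\beta$ says that $\delta:=2-\beta K>0$.

Applying (2) to (S2) at the iterate and at the fixed point, we obtain
$$\|x^{k+1}\|^2\le\langle x^{k+1},(I-\alpha\gamma X)x^k+\alpha y^k\rangle\le\tfrac\rho2\big(\|x^{k+1}\|^2+\|x^k\|^2\big)+\alpha\langle x^{k+1},y^k\rangle .$$
Since $1=\rho+\alpha\eta$, this rearranges to
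$$\tfrac\rho\alpha\big(\|x^{k+1}\|^2-\|x^k\|^2\big)\le-2\eta\|x^{k+1}\|^2+2\langle x^{k+1},y^k\rangle.\tag{4}$$

Next, (S1) and (S3) give $y^{k+1}=y^k-\beta(B^2y^k+x^{k+1})$. Let $d_k:=\|By^k\|^2+\eta\|x^{k+1}\|^2$. By Cauchy–Schwarz,
$$\|B^2y^k+x^{k+1}\|^2\le\big(\tilde L\|By^k\|+\|x^{k+1}\|\big)^2\le Kd_k,$$
so expanding $\|y^{k+1}\|^2$ yields
$$\tfrac1\beta\big(\|y^{k+1}\|^2-\|y^k\|^2\big)\le-2\|By^k\|^2-2\langle x^{k+1},y^k\rangle+\beta Kd_k.\tag{5}$$

The inner products cancel when (4) and (5) are added. With $V_k:=\frac\rho\alpha\|x^k\|^2+\frac1\beta\|y^k\|^2\ge0$, the sum reads
$$V_{k+1}\le V_k-\delta\,d_k.\tag{6}$$
Therefore $\sum_kd_k\le V_0/\delta$, so $x^k\to0$ and $By^k\to0$. Finally, $v^{k+1}-v^\star=-By^k\to0$, and $y^k\to0$ because $B$ is invertible. ∎

Inequality (4) explains the result. If the Lagrangian were minimized exactly over $q\in\mathcal Q$, strong convexity would give $\langle x^{k+1},y^k\rangle\ge\eta\|x^{k+1}\|^2$. One projected gradient step gives the same bound up to a term that telescopes. PPD thus inherits the dual step-size bound $2/K$ of Uzawa's method. A rate can be read off from (6) as well.

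**Corollary 1.** *Under (3), and with the notation of the preceding proof, let $W_k:=V_k+\delta\eta\|x^k\|^2$. Then $W_{k+1}\le\theta W_k$ for all $k\ge0$, where*
$$\theta:=\max\Big\{\frac{\rho}{\rho+\alpha\delta\eta},\ 1-\beta\delta\tilde\eta^2\Big\}<1 .$$

*Proof.* By (6) and $\|By^k\|\ge\tilde\eta\|y^k\|$,
$$W_{k+1}\le V_k-\delta\|By^k\|^2\le\tfrac\rho\alpha\|x^k\|^2+\big(\tfrac1\beta-\delta\tilde\eta^2\big)\|y^k\|^2\le\theta W_k.\qquad∎$$

### B. Non-Quadratic Objectives

The proof in [1] is carried out for general strongly convex objectives and specialized at the end. The argument above applies at that level too.

Let $f$ be differentiable and $c$-strongly convex, and let $g$ be $\eta$-strongly convex with $L$-Lipschitz gradient, both on $\mathbb R^N$ and with $c,\eta>0$. In this subsection, $(v^\star,q^\star)$ minimizes $f(v)+g(q)$ subject to $Bv=q+w$ and $q\in\mathcal Q$. Keep (S3), and replace (S1)–(S2) by
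$$v^{k+1}=\arg\min_v\ f(v)+\langle\lambda^k,Bv\rangle,\qquad q^{k+1}=\mathcal P\{q^k-\alpha\nabla g(q^k)+\alpha\lambda^k\}.\tag{7}$$

**Proposition 1.** *If $0<\alpha\le2/(\eta+L)$ and $0<\beta<2/(\tilde L^2/c+1/\eta)$, then the iterates $(v^k,q^k)$ of (7) and (S3) converge to $(v^\star,q^\star)$ from any starting point.*

The corresponding rule in [1, Eq. (27)] has the extra term $1/L$ in the denominator of the bound on $\beta$, so it is again covered.

*Proof.* Take $\lambda^\star:=-X\nabla f(v^\star)$. The objective with $v$ eliminated has gradient $\nabla g(q^\star)-\lambda^\star$ at $q^\star$, so $(v^\star,q^\star,\lambda^\star)$ is a fixed point as before. Define $x^k$, $y^k$, $\rho=1-\alpha\eta\ge0$, and $V_k$ as in Theorem 1.

Let $e^k:=\nabla g(q^k)-\nabla g(q^\star)$. Strong convexity gives $\|e^k\|\ge\eta\|x^k\|$, and [11, Theorem 2.1.12] states that
$$(\eta+L)\langle e^k,x^k\rangle\ge\eta L\|x^k\|^2+\|e^k\|^2.$$
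These imply the usual contraction of a gradient step:
$$\|x^k-\alpha e^k\|^2\le\Big(1-\frac{2\alpha\eta L}{\eta+L}\Big)\|x^k\|^2-\alpha\Big(\frac2{\eta+L}-\alpha\Big)\|e^k\|^2\le\rho^2\|x^k\|^2.$$
Hence (4) holds, with $x^k-\alpha e^k$ replacing $(I-\alpha\gamma X)x^k$ in its derivation.

Now let $z^k:=v^{k+1}-v^\star$, so that $y^{k+1}=y^k+\beta(Bz^k-x^{k+1})$. Since $\nabla f(v^{k+1})-\nabla f(v^\star)=-By^k$, strong convexity gives $\langle Bz^k,y^k\rangle\le-c\|z^k\|^2$. Redefine
$$d_k:=c\|z^k\|^2+\eta\|x^{k+1}\|^2,\qquad K:=\tilde L^2/c+1/\eta.$$
Cauchy–Schwarz gives $\|Bz^k-x^{k+1}\|^2\le Kd_k$, so (5) holds with $c\|z^k\|^2$ in place of $\|By^k\|^2$. Adding it to (4) yields (6) with $\delta=2-\beta K>0$, and therefore $d_k\to0$. ∎

## IV. A Two-Bus Test Case

The bound on $\beta$ in (3) exceeds that of [1] by a factor of at most $1+\tilde\eta/\tilde L$, so the gain is small on ill-conditioned feeders. An exact calculation shows that the constant $2$ in this bound cannot be increased in Theorem 1 as stated.

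Take $N=1$ and $B=b>0$, and suppose that $b\mu-w$ is interior to $\mathcal Q$. Then $q^\star=b\mu-w$ and $\lambda^\star=0$. Choose $\alpha=b/\gamma$, the largest value allowed by (3), and $\beta=2/(b^2+b/\gamma)$. Step (S2) becomes $q^{k+1}=\mathcal P\{q^\star+\alpha\lambda^k\}$.

Start from any $\lambda^0\ne0$ small enough that $q^\star\pm\alpha\lambda^0\in\mathcal Q$. By induction, the projection stays inactive and
$$\lambda^{k+1}=\big[1-\beta(b^2+b/\gamma)\big]\lambda^k=-\lambda^k,\qquad q^{k+1}=q^\star+(-1)^k\alpha\lambda^0 .$$
The VAR setting oscillates forever. The example does not show that (3) is necessary for other networks, smaller $\alpha$, or the particular initialization $\lambda^0=0$ used in [1].

## V. Conclusions

The convergence theorem for hybrid voltage control follows from the sum of the two inequalities (4) and (5). For the static linearized model with synchronous updates, this sum covers all positive step-sizes allowed in [1] and gives a linear rate. The same two inequalities prove convergence for the strongly convex objectives considered there. The asynchronous controller and the full ac power flow model, which [1] tests numerically, remain outside the present analysis.
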